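\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{p-1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Deviations from spherical symmetry:\\ an elementary proof of asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bai and Dette estimate the $L^2$-distance of a distribution from spherical symmetry by a kernel $U$-statistic. They show that it is asymptotically normal, at one rate for spherical distributions and at another for all others, and they prove an invariance principle. We give short, self-contained proofs of these results. In the spherical case we cut the space into thin shells. Given the radii, the shells make independent and centered contributions, so Lyapunov's theorem applies. No central limit theorem for martingales or degenerate $U$-statistics is used, and no Taylor expansion on the sphere. The argument needs only integrability conditions on the density and allows a wider range of bandwidths.
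\end{abstract}

\section{Introduction}

Spherical symmetry is a basic model assumption in multivariate statistics, and many tests for it are available; see for example \citet{Baringhaus}, \citet{KL} and \citet{ABH}. \citet{BD} ask instead how far a distribution is from being spherical. They define a minimum distance $\M^2$ and estimate it by a $U$-statistic $\hat\M_n^2$ whose kernel depends on the sample size. Their main result is the asymptotic normality of $\hat\M_n^2$, both for $\M^2=0$ and for $\M^2>0$ (their Theorems 3.1 and 3.2), with a functional version in the second case (their Theorem 4.1).

Their proof, the only one we know of, computes mixed moments of the kernel up to order four by Taylor expansions in tangent--normal coordinates. For $\M^2=0$ it then estimates the four parts of an iterated kernel and applies the theorem of \citet{Hall} on degenerate $U$-statistics, which in turn rests on the martingale central limit theorem. Other general results for statistics of this kind are those of \citet{deJong} and \citet{DKP}. They require the exact limit of the fourth moment, or bounds on several contractions of the kernel, and have substantial proofs of their own.

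In this paper we reduce all three theorems to the classical limit theorems for independent summands. The main point concerns the case $\M^2=0$. Two observations interact only if their norms differ by less than the bandwidth $h$. If $\R^p$ is cut into shells of width $\sqrt h$, the pairs that straddle two shells can therefore be discarded. Given the norms, the directions are independent and uniform, and what remains is a sum of independent centered variables, one for each shell. A single crude estimate controls both its conditional variance and its Lyapunov ratio. For $\M^2>0$ we use the decomposition of \citet{Hoeffding}, as Bai and Dette do. Here their expansions are replaced by the convergence of an approximate identity, and their maximal inequality over geometric blocks by a summation by parts.

The underlying ideas have a history. Splitting a local quadratic statistic into independent pieces goes back at least to \citet{Rosenblatt}, who used a Poisson sample size. The closest work is that of \citet{Robins}, who condition on the cells of a partition and then apply Lyapunov's theorem. Their theorem assumes that the second moment of the kernel grows faster than $n$, which is the opposite of the regime of Bai and Dette. Its proof compares conditional with unconditional means and variances and uses the moment inequalities of \citet{GLZ}. With shells as cells the conditional means vanish identically, and the one moment inequality we need has a proof of a few lines. For $\M^2>0$ our argument is close to that of \citet{GN} for $\int f^2$ on the line, from whom we also take the use of the density of a difference of two observations.

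Section~\ref{sec2} recalls the estimator. Section~\ref{sec3} states the two central limit theorems and shows that they contain the original ones, and Section~\ref{sec4} states the invariance principle. All proofs are in the appendix.

\section{The measure of deviation and its estimator}\label{sec2}

Let $Y,Y_1,Y_2,\ldots$ be independent identically distributed random vectors in $\R^p$, $p\ge2$, with a Lebesgue density. We identify $Y$ with $(U,V)=(\|Y\|,Y/\|Y\|)$ and $Y_i$ with $(U_i,V_i)$. Write $\omega(\dd v)$ for the surface measure on $\Sp$ and $\omega_{p-1}$ for its total mass. Let $f$ be the density of $(U,V)$ with respect to $\mu=\dd u\otimes\omega(\dd v)$ on $\R\times\Sp$, so that $f=0$ for $u\le 0$, and let $f_U$ be the density of $U$. The spaces $L^r$ and norms $\|\cdot\|_r$ refer to $\mu$. Averaging over directions,
\[
\bar\varphi(u,v)=\omega_{p-1}^{-1}\int_{\Sp}\varphi(u,w)\,\omega(\dd w),
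\]
is a contraction on each $L^r$ and an orthogonal projection on $L^2$. For $f\in L^2$ the measure of \citet{BD} is
\begin{equation}
\M^2=\|g\|_2^2=\E[g(Y)],\qquad\text{where}\quad g=f-\bar f=f-\omega_{p-1}^{-1}f_U .
\end{equation}
It vanishes exactly when $V$ is uniform and independent of $U$, that is, when $Y$ is spherical.

The estimator involves a kernel $K$ on the line, bandwidths $h=h_n$ and $\kappa=\kappa_n$, and the Fisher--von Mises density
\[
L_\kappa(v,w)=\frac{e^{\kappa v^\top w}}{z(\kappa)},\qquad
z(\kappa)=\int_{\Sp}e^{\kappa v^\top w}\,\omega(\dd w)=(2\pi)^{p/2}\kappa^{1-p/2}\,\mathcal I_{p/2-1}(\kappa),
\]
where $\mathcal I_\nu$ is the modified Bessel function. (The normalizing constant $c_1(\kappa)$ of Bai and Dette equals $1$ for this kernel.) Put $\ell_\kappa=L_\kappa-\omega_{p-1}^{-1}$. Then
\begin{equation}\label{eq:est}
\hat\M_n^2=\binom n2^{-1}\sum_{1\le j<i\le n}H_n(Y_i,Y_j),\qquad
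H_n(Y_i,Y_j)=\frac1h\,K\Big(\frac{U_i-U_j}{h}\Big)\,\ell_\kappa(V_i,V_j).
\end{equation}
Throughout we abbreviate
\[
q=\frac{p-1}{2},\qquad d_n=\frac{\kappa^{q}}{h},\qquad \psi_2(K)=\int K^2(t)\,\dd t .
\]

\section{Asymptotic properties}\label{sec3}

The conditions on the kernel are those of \citet{BD}.

\begin{assumption}\label{ass}
The kernel $K$ is symmetric, vanishes outside $(-1,1)$, and satisfies $\int K=1$ and $\int K^4<\infty$. The bandwidths satisfy $h\to0$ and $\kappa\to\infty$.
\end{assumption}

\begin{theorem}\label{thm:null}
Let Assumption~\ref{ass} hold, let $f\in L^2$ and $d_n/n^2\to0$. If $\M^2=0$, then
\[
\frac{\hat\M_n^2}{s_n}\dto\mathcal N(0,1),\qquad\text{where}\quad
s_n^2=\frac{\psi_2(K)\,\kappa^{(p-1)/2}\,\|f\|_2^2}{2^{p-2}\pi^{(p-1)/2}\,n(n-1)h}.
\]
\end{theorem}

\begin{theorem}\label{thm:alt}
Let Assumption~\ref{ass} hold, let $f\in L^3$ and $d_n/n\to0$. Then
\[
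\sqrt n\big(\hat\M_n^2-\E[\hat\M_n^2]\big)\dto\mathcal N(0,4\sigma^2),
\qquad\text{where}\quad \sigma^2=\int fg^2\,\dd\mu-(\M^2)^2 .
\]
\end{theorem}

For both results Bai and Dette assume $d_n/n\to0$, and they impose smoothness of $f$ in place of integrability. The next proposition plays no role in the proofs of the theorems. It serves only to show that nothing has been lost by changing the hypotheses.

\begin{proposition}\label{prop}
Suppose that $u\mapsto f(u,v)$ has a uniformly continuous second derivative on $(0,\infty)$ for each $v$, and that $\int fg^2\,\dd\mu<\infty$. Then $f\in L^2\cap L^3$.
\end{proposition}

The first hypothesis is Assumption 3.2(b) of \citet{BD}. The second is trivial if $\M^2=0$. If $\M^2>0$, it says that the limiting variance in their statement is finite. Thus Theorems~\ref{thm:null} and~\ref{thm:alt} contain their Theorems 3.1 and 3.2.

\begin{remark}
The order $n^2$ in Theorem~\ref{thm:null} cannot be increased. By \eqref{eq:moment} below, $\E|\hat\M_n^2|$ is bounded. If $d_n/n^2\to\infty$, then $s_n\to\infty$, and so $\hat\M_n^2/s_n\to0$ in probability.
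\end{remark}

\section{The invariance principle for pivotal inference}\label{sec4}

For $2\le k\le n$ let $\hat\M_k^2$ be the $U$-statistic with kernel $H_n$ computed from $Y_1,\ldots,Y_k$. The self-normalized procedures of Bai and Dette are based on the process
\[
S_n(t)=\frac{\lfloor nt\rfloor}{2\sqrt n}\big(\hat\M^2_{\lfloor nt\rfloor}-\E[\hat\M_n^2]\big),\qquad t\in[0,1],
\]
which we set equal to $0$ for $nt<2$.

\begin{theorem}\label{thm:inv}
Let Assumption~\ref{ass} hold, let $f\in L^3$ and $d_n\log n/n\to0$. Then $S_n$ converges weakly in $\ell^\infty([0,1])$ to $\sigma\mathbb B$, where $\mathbb B$ is a standard Brownian motion.
\end{theorem}

By Proposition~\ref{prop} this contains Theorem 4.1 of \citet{BD}, which has $(\log n)^2$ in place of $\log n$.

\begin{remark}
Like the original statements, Theorems~\ref{thm:alt} and~\ref{thm:inv} are centered at the mean. Centering at $\M^2$ requires a bias of order $o(n^{-1/2})$. This is a separate question, for which smoothness of $f$ does matter; see Proposition 3.1 and Remark 3.1 of \citet{BD}.
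\end{remark}

\appendix

\section{Preliminary results}

We write $\lesssim$ for an inequality that holds for large $n$ up to a constant depending only on $p$, $K$ and $f$. From probability theory we use the central limit theorem and Donsker's theorem for i.i.d.\ variables with finite variance, Doob's inequality $\E[\max_{k\le n}N_k^2]\le4\E[N_n^2]$ for martingales, and Lyapunov's theorem \citep[Theorem 27.3]{Billingsley}. The last is used in the following form: sums of independent centered variables converge in distribution to $\mathcal N(0,1)$ if the sum of the variances tends to $1$ and the sum of the fourth moments tends to $0$.

\begin{lemma}\label{lem:kernel}
Let Assumption~\ref{ass} hold. For $r\in\{1,2,4\}$, and uniformly in $v\in\Sp$, $x\in\R\times\Sp$ and Borel sets $A\subset\R\times\Sp$,
\begin{gather}
\int\ell_\kappa(v,w)\,\omega(\dd w)=0,\qquad
\lambda_\kappa:=\int\ell_\kappa^2(v,w)\,\omega(\dd w)\sim\Big(\frac{\kappa}{4\pi}\Big)^{q},\label{eq:ell}\\
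\int|H_n(x,y)|^r\,\mu(\dd y)\lesssim d_n^{\,r-1},\label{eq:row}\\
\E\big[|H_n(Y_1,Y_2)|^r\,\mathbf 1\{Y_1,Y_2\in A\}\big]\lesssim d_n^{\,r-1}\int_Af^2\,\dd\mu .\label{eq:moment}
\end{gather}
\end{lemma}

\begin{proof}
As $L_\kappa(v,\cdot)$ is a probability density, the first integral vanishes, $\int|\ell_\kappa(v,w)|\,\omega(\dd w)\le2$, and $\lambda_\kappa=z(2\kappa)/z(\kappa)^2-\omega_{p-1}^{-1}$. The formula $\mathcal I_\nu(\kappa)\sim e^\kappa/\sqrt{2\pi\kappa}$ \citep[9.7.1]{AS} reads
\begin{equation}\label{eq:z}
z(\kappa)\sim(2\pi/\kappa)^qe^\kappa .
\end{equation}
This gives \eqref{eq:ell}, and also $|\ell_\kappa|\lesssim\kappa^q$. Hence the integral in \eqref{eq:row}, which equals $h^{1-r}\int|K|^r\int|\ell_\kappa|^r\,\dd\omega$, is $\lesssim h^{1-r}\kappa^{q(r-1)}$. Finally, \eqref{eq:moment} follows from \eqref{eq:row}, the symmetry of $H_n$ and $2f(x)f(y)\le f^2(x)+f^2(y)$.
\end{proof}

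The second lemma is a known inequality of Khinchin type; see (2.18) and Section 2.5 in \citet{GLZ}. We prove it directly by expanding the fourth power, as in \citet{deJong}. From now on $a,b,c,e$ range over the two-element subsets of $\{1,\ldots,n\}$, which we view as edges.

\begin{lemma}\label{lem:four}
Let $H$ be a symmetric kernel with $\E[H^4(Y_1,Y_2)]<\infty$ and $\E[H(Y_1,Y_2)\mid Y_1]=0$, and put $X_{\{i,j\}}=H(Y_i,Y_j)$. Then
\[
\E\Big[\Big(\sum_aX_a\Big)^4\Big]\le18\,\E\Big[\Big(\sum_aX_a^2\Big)^2\Big].
\]
\end{lemma}

\begin{proof}
If some vertex lies in exactly one of $a,b,c,e$, then $\E[X_aX_bX_cX_e]=0$. Otherwise the four edges can be split into two couples with the same union. Indeed, if two edges coincide, say $a=b$, then $c\setminus a=e\setminus a$, so $a\cup c=b\cup e$. If the edges are distinct, they cover at least four vertices, each at least twice. They therefore form a four-cycle, and we couple opposite sides.

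There are three ways to split four positions into couples, and any set is of the form $c\cup e$ for at most six ordered pairs $(c,e)$. Using $2|X_aX_bX_cX_e|\le X_a^2X_b^2+X_c^2X_e^2$, we get
\[
\E\Big[\Big(\sum_aX_a\Big)^4\Big]\le3\sum_{a\cup b=c\cup e}\E|X_aX_bX_cX_e|
\le3\sum_{a\cup b=c\cup e}\E[X_a^2X_b^2]\le18\sum_{a,b}\E[X_a^2X_b^2].\qedhere
\]
\end{proof}

\section{Proofs of the main results}

We write $H_{ij}=H_n(Y_i,Y_j)$.

\subsection{Proof of Theorem \ref{thm:null}}

Let $\U$ be the $\sigma$-field generated by the radii $U_1,U_2,\ldots$. Given $\U$, the directions are independent and uniform. By \eqref{eq:ell}, $H_{ij}$ integrates to zero in each of $V_i$ and $V_j$. The variables $H_{ij}$, $j<i$, are therefore centered and orthogonal given $\U$.

\medskip\noindent
\textbf{Step 1: normalization.} The density $\rho(t)=\int f_U(u+t)f_U(u)\,\dd u$ of $U_1-U_2$ is continuous because $f_U$ is square integrable, and $\rho(0)=\omega_{p-1}\|f\|_2^2$. By \eqref{eq:ell},
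\begin{equation}\label{eq:var}
\E[H_{12}^2]=\frac{\lambda_\kappa}{\omega_{p-1}h}\int_{-1}^1K^2(t)\rho(ht)\,\dd t
\sim\frac{\psi_2(K)\|f\|_2^2}{(4\pi)^q}\,d_n=\binom n2s_n^2 .
\end{equation}
Put $X_{\{i,j\}}=H_{ij}/\{\binom n2\E[H_{12}^2]\}^{1/2}$, so that $\sum_a\E[X_a^2]=1$. By \eqref{eq:var} it suffices to show that $\sum_aX_a\dto\mathcal N(0,1)$.

\medskip\noindent
\textbf{Step 2: shells.} For a shift $s\in[0,\sqrt h)$ consider the intervals $J_m=[s+m\sqrt h,\,s+(m+1)\sqrt h)$, $m\in\mathbb Z$, and define
\[
X_{a,m}=X_a\mathbf 1\{U_i\in J_m\text{ for both }i\in a\},\qquad
Z_m=\sum_aX_{a,m},\qquad Q_m=\sum_aX_{a,m}^2,\qquad Q=\sum_mQ_m .
\]
If $H_{ij}\ne0$, then $|U_i-U_j|\le h$, and these two radii fall into different intervals for at most a fraction $\sqrt h$ of the shifts. By the usual averaging over $s$, we can fix a nonrandom shift for which $1-\sqrt h\le\E[Q]\le1$. Conditional orthogonality then gives
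\begin{equation}\label{eq:cut}
\E\Big[\Big(\sum_aX_a-\sum_mZ_m\Big)^2\Big]=1-\E[Q]\to0 .
\end{equation}
Moreover, by \eqref{eq:moment}, \eqref{eq:var} and the integrability of $f^2$,
\begin{equation}\label{eq:small}
\sum_m(\E[Q_m])^2\le\sup_m\E[Q_m]\lesssim\sup_m\int_{J_m\times\Sp}f^2\,\dd\mu\to0 .
\end{equation}

\medskip\noindent
\textbf{Step 3: Lyapunov's conditions.} The Cauchy--Schwarz inequality and \eqref{eq:row} with $r=4$ give $\E[H_{13}^2\mid Y_1]\lesssim d_n^{3/2}$, so $\E[H_{12}^2H_{13}^2]\lesssim d_n^{5/2}$. Also $\E[H_{12}^4]\lesssim d_n^3$ by \eqref{eq:moment}. Hence
\[
\varepsilon_n:=\sum_{a\cap b\ne\emptyset}\E[X_a^2X_b^2]
\lesssim\frac{n^2d_n^3+n^3d_n^{5/2}}{n^4d_n^2}=\frac{d_n}{n^2}+\frac{\sqrt{d_n}}{n}\to0 .
\]
Terms belonging to disjoint edges are independent, and $0\le\sum_mX_{a,m}^2\le X_a^2$. It follows that
\begin{equation}\label{eq:Q}
\Var(Q)\le\varepsilon_n,\qquad \sum_m\E[Q_m^2]\le\varepsilon_n+\sum_m(\E[Q_m])^2 .
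\end{equation}

Given $\U$, the $Z_m$ are centered and at most $n$ of them are nonzero. They are independent, because they depend on disjoint sets of directions. The sum of their conditional variances is $\E[Q\mid\U]$, which tends to $1$ in mean square by \eqref{eq:cut} and \eqref{eq:Q}. The indicator in $X_{a,m}$ involves only the radii, so Lemma~\ref{lem:four} applies to each $Z_m$. Together with \eqref{eq:small} and \eqref{eq:Q} it yields
\[
\E\Big[\sum_m\E[Z_m^4\mid\U]\Big]\le18\sum_m\E[Q_m^2]\to0 .
\]
Thus every subsequence has a further subsequence along which both conditions of Lyapunov's theorem hold for almost every realization of the radii. Along it, $\mathbb P(\sum_mZ_m\le x\mid\U)$ converges almost surely to the standard normal distribution function at $x$. Taking expectations shows that $\sum_mZ_m\dto\mathcal N(0,1)$, and \eqref{eq:cut} completes the proof. \qed

\subsection{Proof of Theorems \ref{thm:alt} and \ref{thm:inv}}

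Note that $f\in L^1\cap L^3\subset L^2$. By H\"older's inequality, $\E[\varphi^2(Y)]\le\|f\|_3\|\varphi\|_3^2$ for every $\varphi\in L^3$. In particular $\sigma^2=\Var(g(Y))$ is finite.

\medskip\noindent
\textbf{Step 1: the linear part.} Let $T_n\varphi(x)=\int H_n(x,y)\varphi(y)\,\mu(\dd y)$ and $g_n=T_nf$, so that $g_n(Y_1)=\E[H_{12}\mid Y_1]$. By H\"older's inequality and \eqref{eq:row} with $r=1$,
\[
\|T_n\varphi\|_3^3\lesssim\iint|H_n(x,y)|\,|\varphi(y)|^3\,\mu(\dd y)\,\mu(\dd x)\lesssim\|\varphi\|_3^3 .
\]
By \eqref{eq:z}, $L_\kappa(v,w)\to0$ uniformly on $\{v^\top w\le1-\eta\}$ for each $\eta>0$. So if $\varphi$ is continuous with compact support, then
\[
T_n\varphi(u,v)=\int_{\Sp}\int_{-1}^1K(t)L_\kappa(v,w)\,(\varphi-\bar\varphi)(u-ht,w)\,\dd t\,\omega(\dd w)
\]
converges uniformly to $\varphi-\bar\varphi$ and vanishes outside a fixed compact set. Such functions are dense in $L^3$, so $T_n\varphi\to\varphi-\bar\varphi$ in $L^3$ for every $\varphi\in L^3$. Taking $\varphi=f$ gives
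\begin{equation}\label{eq:gn}
\E[(g_n-g)^2(Y)]\to0 .
\end{equation}

\medskip\noindent
\textbf{Step 2: Theorem \ref{thm:alt}.} Put $\theta_n=\E[H_{12}]=\E[\hat\M_n^2]$ and
\[
W_k=\sum_{i=1}^k\big\{g_n(Y_i)-\theta_n-g(Y_i)+\M^2\big\},\qquad
D_i=\sum_{j=1}^{i-1}\big\{H_{ij}-g_n(Y_i)-g_n(Y_j)+\theta_n\big\}.
\]
For $2\le k\le n$, Hoeffding's decomposition is the identity
\begin{equation}\label{eq:hoeff}
\sqrt n\,S_n(k/n)=\sum_{i=1}^k\big(g(Y_i)-\M^2\big)+W_k+R_k,\qquad R_k=\frac1{k-1}\sum_{i=2}^kD_i .
\end{equation}
The summands of $W_k$ are i.i.d.\ and centered, so $\E[W_n^2]=o(n)$ by \eqref{eq:gn}. The $j$th summand of $D_i$ has conditional mean zero given $Y_i$, and also given $Y_j$. Its variance is $\Var(H_{12})-2\Var(g_n(Y))\lesssim d_n$ by \eqref{eq:moment}. Hence these summands are orthogonal, and the $D_i$ are martingale differences with $\E[D_i^2]\lesssim(i-1)d_n$. It follows that $\E[R_n^2]\lesssim d_n=o(n)$. Since $\sqrt n(\hat\M_n^2-\theta_n)=2S_n(1)$, Theorem~\ref{thm:alt} follows from \eqref{eq:hoeff} and the central limit theorem.

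\medskip\noindent
\textbf{Step 3: Theorem \ref{thm:inv}.} We use the summation by parts familiar from Kronecker's lemma and from proofs of the inequality of \citet{HR}. The martingale $N_k=\sum_{i=2}^kD_i/(i-1)$, with $N_1=0$, satisfies
\[
R_k=N_k-\frac1{k-1}\sum_{i=1}^{k-1}N_i,\qquad
\E[N_n^2]\lesssim d_n\sum_{i=2}^n\frac1{i-1}\lesssim d_n\log n=o(n).
\]
Thus $\max_k|R_k|\le2\max_k|N_k|$. By Doob's inequality, $\max_k|N_k|$ and $\max_k|W_k|$ are $o_{\mathbb P}(\sqrt n)$, and so is the single term $g(Y_1)-\M^2$ that arises for $k=1$. Now \eqref{eq:hoeff} gives
\[
\sup_{t\in[0,1]}\Big|S_n(t)-\frac1{\sqrt n}\sum_{i=1}^{\lfloor nt\rfloor}\big(g(Y_i)-\M^2\big)\Big|=o_{\mathbb P}(1),
\]
and Donsker's theorem completes the proof. \qed

\subsection{Proof of Proposition \ref{prop}}

For almost every $v$ the function $f(\cdot,v)$ is integrable, and then it is also bounded. Indeed, its second derivative has uniformly bounded oscillation on intervals of length one. On each $[u,u+1]$, $u>0$, the function therefore differs from a quadratic polynomial by at most a constant independent of $u$. The $L^1$-norms of these polynomials on their intervals are bounded, and hence so are their supremum norms.

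Choose $\beta<\infty$ such that $\sup_uf(u,v)\le\beta$ on a set of directions that covers at least half of the sphere. For the remaining directions use $f\le\bar f+g_+$, where $g_+=\max(g,0)$. Averaging over directions gives $\bar f\le\beta+\bar f/2+\overline{g_+}$. Consequently, almost everywhere,
\[
f\le\bar f+g_+\le2\beta+\varphi,\qquad\text{where}\quad\varphi=g_++2\,\overline{g_+}.
\]
Since $g_+\le f$, we have $g_+^3\le fg^2$, and so $\varphi\in L^3$. At almost every point either $f\le4\beta$ or $f\le2\varphi$. Hence $f^3\le16\beta^2f+8\varphi^3$, and $f\in L^1\cap L^3\subset L^2$. \qed

\end{document}
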